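# Universal Consistency of Fitted Q Iteration with Fully Greedy Extra-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Geurts and Wehenkel (2005) asked whether fitted Q iteration with ensembles of regression trees is consistent. We answer this question for their default learner, Extra-Trees, in which all coordinates compete at every node and the responses decide every split. The trees are regrown on the same episodes at each iteration. For deterministic systems, we prove that the unmodified algorithm with fully grown trees estimates every Bellman iterate consistently. For stochastic systems, the same holds when a penalty selects the node size. We assume randomized exploration, a state density and qualitative coverage. We need no smoothness, Bellman completeness, sample splitting, balance constraint or forced choice of coordinate. The proof shows that sampling fluctuations in small nodes make the greedy rule uncover interactions that its population version would miss. Without randomized exploration these fluctuations can cancel, and the algorithm can fail even under uniform coverage.

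## 1 Introduction

Let $X\in[0,1]^d$ be the state of a controlled system, and let $A$ be an action from a finite set $\mathcal A$ with $|\mathcal A|\ge2$. Given $(X,A)$, the system produces a reward $R$ and a next state $X'$, which may be a terminal state of value zero. The discount factor is $\gamma\in(0,1)$. We take $R\in[0,1-\gamma]$, so that all values lie in $[0,1]$. The Bellman iterates are $Q_0=0$ and
$$Q_t(x,a)=\mathbb E\{R+\gamma V_{t-1}(X')\mid X=x,A=a\},\qquad V_t=\max_aQ_t(\cdot,a).$$
They satisfy $0\le Q^*-Q_t\le\gamma^t$, where $Q^*$ is the optimal action-value function. Given $n$ recorded episodes, the goal is to estimate these functions and obtain a nearly optimal policy.

Fitted Q iteration (FQI) replaces each conditional expectation by a regression on the recorded transitions. Ernst et al. (2005) obtained their best results with Extra-Trees, and this combination became a standard method of batch reinforcement learning. In their conclusion they asked for conditions under which FQI is consistent, and in particular for a characterization of tree ensembles.

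The default algorithm presents three difficulties. First, no coordinate is ever chosen independently of the responses, so cells have no evident reason to shrink. For uniform states and the response $x_1+\operatorname{sign}\{(x_2-\frac12)(x_3-\frac12)\}$, the population version of the tree cuts $x_1$ forever. Second, the responses at iteration $t$ depend on the whole sample, and a tiny change in them can alter every cell. Third, fully grown trees interpolate, and they are evaluated at next states that depend on their own training data.

In this paper, we study the bottom of the tree, where nodes contain a large but bounded number of points. There the score of a very narrow coordinate is pure fluctuation, and it is nearly zero for a positive fraction of thresholds. The score of a wide coordinate stays away from zero as long as the response varies in the node, even if all its marginal means are constant. A wide coordinate therefore wins with probability bounded below. Widths can decrease only by a bounded total amount, so unexplained signal cannot persist. We make this argument uniform over all choices made higher in the tree, which permits the reuse of data.

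Our contributions are consistency of the default algorithm for deterministic systems, consistency of its pruned version for stochastic systems, and a counterexample showing that randomized exploration cannot be dropped. The regression theorem behind the first two results appears to be new even for independent observations with unperturbed responses.

### 1.1 Related work

Gordon (1995) proved convergence of value iteration with fixed averaging weights, and Ormoneit and Sen (2002) proved consistency for kernel weights under smoothness conditions. The convergence result of Ernst et al. (2005) concerns a fixed sample and partitions that do not change across iterations. Munos and Szepesvári (2008) bound the error of empirical risk minimization in terms of concentrability and the inherent Bellman error. Their bounds do not control the error of greedy splitting.

Existing guarantees for trees in dynamic programming use other splitting rules. Bertsimas and McCord (2019) use honest, regular, random-split trees. El Filali Ech-Chafiq et al. (2022) study optimal stopping with randomly chosen coordinates and occasional midpoint cuts. Lee et al. (2026) apply a risk bound for a simplified forest model.

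In regression, consistency is known under forced random splits and balance conditions (Wager and Athey, 2018; Bladt and Lemvig, 2026), for additive models (Scornet et al., 2015), and under impurity-decrease conditions (Chi et al., 2022). The closest result for Extra-Trees (Geurts et al., 2006) is that of Blum et al. (2024), who assume a probabilistic impurity-decrease condition. Such conditions require the signal to be visible to population scores, which we do not assume. With noise, deep forests can be inconsistent (Chetverikov et al., 2026), which is why we prune in the stochastic case. Our counting of partitions and our penalty follow ideas of Lugosi and Nobel (1996) and Nobel (2002).

### 1.2 Notation

Write $[d]=\{1,\ldots,d\}$, $z_+=\max(z,0)$ and $\mu g=\int g\,d\mu$. Lebesgue measure is denoted by $\operatorname{vol}$. A *tree function* is a $[0,1]$-valued function that is constant on the leaves of a binary tree with tests $x_j<c$ or $x_j\le c$. A tree $T$ has $|T|$ leaves. The *box* of a node is the smallest closed axis-parallel box containing its sample points. The *widths* and the *volume* of a node are those of its box.

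Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Materials.

## 2 Methodology

The data consist of $n$ episodes, each with between $1$ and $H$ transitions $(X,A,R,X')$. Set $\widehat Q_0=0$ and $\widehat V_t=\max_a\widehat Q_t(\cdot,a)$. At iteration $t$, each transition receives the response
$$y=R+\gamma\widehat V_{t-1}(X').$$
For each action $a$, we grow $M$ trees with fresh randomness on the pairs $(X,y)$ with $A=a$. Their average is $\widehat Q_t(\cdot,a)$. The policy $\widehat\pi_t$ is greedy for $\widehat Q_t$.

Consider a node with $s$ points and box $\prod_j[l_j,l_j+w_j]$. For $u\in(0,1)$, the cut $(j,u)$ sends a point to the left if $x_j<l_j+uw_j$. If the two sides have sizes $s_L,s_R$ and mean responses $\bar y_L,\bar y_R$, its score is
$$\Gamma_j(u)=\sqrt{s_Ls_R/s}\;|\bar y_L-\bar y_R|=|\langle y,\psi\rangle|.\tag{1}$$
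Here $\psi$ is a unit vector with zero sum that does not depend on $y$. The square of the score is the decrease in the residual sum of squares. We set the score to zero if one side is empty.

**Algorithm 1: Extra-Tree $T_k$ with $K$ candidates and node size $k$.** Start at the root.

1. Stop if the node has fewer than $k$ points, constant inputs or constant responses. Predict its mean response, or zero if the sample is empty.
2. Draw $K$ of the nonconstant coordinates without replacement, or all of them if there are fewer than $K$.
3. Draw independent uniform variables $U_1,\ldots,U_d$ on $(0,1)$.
4. Among the drawn coordinates, make the cut $(j,U_j)$ with the largest score, breaking ties by any fixed rule. Repeat in both children.

The default is $K=d$ and $k=2$. We attach the random draws to node addresses in the infinite binary tree, so every $T_k$ is a truncation of $T_2$.

Let $g_k$ be the fitted function of $T_k$, and let $\operatorname{err}(T_k)=(nH)^{-1}\sum_i\{y_i-g_k(X_i)\}^2$. The *pruned tree* is $T_{\hat k}$, where $\hat k\ge 2$ minimizes
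$$\operatorname{err}(T_k)+2C_0(|T_k|/n)^{1/3},\qquad C_0=4+\sqrt{8\{7+\log(dH)\}}.\tag{2}$$
Ernst et al. also tune the node size for stochastic systems, but by a hold-out sample. Rule (2) replaces that tuning step and leaves the splits unchanged.

## 3 Theory

The system, $d$ and $H$ are fixed while $n\to\infty$. For $E\subset[0,1]^d$, let $H\bar\mu(E)$ and $H\nu(E)$ be the expected numbers of transitions in an episode with $X\in E$ and with $X'\in E$, respectively. Let $\rho$ be the initial state distribution, $V^\pi$ the value of policy $\pi$, and $V^*$ the optimal value. Define
$$\|Q\|=\int\max_a|Q(x,a)|\,d\bar\mu(x),\qquad \operatorname{Loss}(\pi)=\rho(V^*-V^\pi).$$

**Regularity Conditions:**

(a) The episodes are independent and identically distributed. At each step, given the history and the current state, every action has probability at least $\varepsilon>0$.

(b) The measure $\bar\mu$ has a Lebesgue density.

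(c) The measure $\nu$ is absolutely continuous with respect to $\bar\mu$.

Independent transitions correspond to $H=1$. No density needs to be continuous or bounded above or below. Conditions (b) and (c) hold whenever $\rho$ has a positive density and the dynamics preserve absolute continuity. Examples are transition kernels with densities and deterministic $C^1$ maps whose Jacobian determinant is nonzero almost everywhere.

**Theorem 1 (Consistency for deterministic systems).** *Under Conditions (a)–(c), suppose that $(R,X')$ is a measurable function of $(X,A)$. Take any $K\in[d]$, any fixed $k\ge2$ and any $M=M_n\ge1$. Then, for every fixed $t\ge1$,*
$$\mathbb E\|\widehat Q_t-Q_t\|\to0,\qquad\limsup_{n\to\infty}\mathbb E\operatorname{Loss}(\widehat\pi_t)\le\frac{\gamma^t}{1-\gamma}.\tag{3}$$

Theorem 1 covers the default parameters without any modification. The number of iterations needed for a given tolerance depends only on $\gamma$ and can be set in advance.

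**Theorem 2 (Consistency for stochastic systems).** *Under Conditions (a)–(c), suppose that every tree is pruned by (2). Then (3) holds for every system, every $K\in[d]$, every $M=M_n\ge1$ and every fixed $t\ge1$.*

Both results follow from a theorem on regression. Let $\xi_1,\ldots,\xi_n$ be independent copies of a *cluster* $\xi$, which is a list of at most $H$ points $(X,Y)\in[0,1]^d\times[0,1]$. Let $\mathbb P_n$ give mass $1/(nH)$ to each observed point, and put $\mathbb P=\mathbb E\mathbb P_n$. Suppose that the $X$-marginal $\mu$ of $\mathbb P$ is nonzero and has a density $p$. Let $f$ be the regression function of $Y$ on $X$ under $\mathbb P$, and set $\sigma^2=\mathbb P\{Y-f(X)\}^2$. We exclude cancellation within clusters by assuming that, for some $c_0>0$ and all bounded measurable $Z$,
$$\mathbb E\Big\{\sum_{(X,Y)\in\xi}Z(X,Y)\Big\}^2\ge c_0\,\mathbb E\sum_{(X,Y)\in\xi}Z(X,Y)^2.\tag{4}$$
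This is automatic when $H=1$.

**Theorem 3 (Regression with data-dependent responses).** *In this setting, grow the tree with any $K\in[d]$ on responses $y_i\in[0,1]$ such that $\eta_n=\mathbb P_n|y-Y|\to0$ in probability. The $y_i$ may depend arbitrarily on the sample, provided that the tree's random draws are independent of the sample and the $y_i$ together. Then:*

*(i) For every fixed $k$, $\mathbb E\{\operatorname{err}(T_k)-\sigma^2\}_+\to0$.*

*(ii) $\lim_{k\to\infty}\limsup_n\mathbb E|T_k|/n=0$.*

*(iii) Let $g=g_{\hat k}$, or let $\sigma=0$ and $g=g_k$ with $k$ fixed. There are tree functions $\tilde g$ and $r$ with $o_p(n)$ leaves such that $|g-\tilde g|\le r$ everywhere and $\mathbb E\mu(|\tilde g-f|+r)\to0$. In particular, $\mathbb E\mu|g-f|\to0$.*

Part (i) is the main step. Greedy trees bring the training error down to the noise level for every measurable $f$, and no vanishing perturbation of the responses prevents this. In FQI, randomized exploration supplies (4). The next result shows that good coverage is no substitute for it.

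**Theorem 4 (Inconsistency without randomized exploration).** *Let $d=K=3$ and $k=2$. There are a deterministic system with two actions and affine dynamics, and a fixed sequence of eight actions, with the following properties. Episodes that follow this sequence from independent uniform initial states satisfy (b) and (c), and their state–action distribution is uniform. Nevertheless, for every fixed $M$ and every sequence $t_n\ge1$,*
$$\liminf_n\mathbb E\operatorname{Loss}(\widehat\pi_{t_n})\ge c(\gamma,M)>0.$$

To remove the term $\gamma^t/(1-\gamma)$ from (3), we can clip the output without changing the iteration itself. Define the modified estimator by $\widetilde Q_0=0$ and
$$\widetilde Q_t=\operatorname{median}\big\{\widetilde Q_{t-1},\ \widehat Q_t,\ \widetilde Q_{t-1}+(1-\gamma)\gamma^{t-1}\big\}.$$
The median is 1-Lipschitz in the maximum norm, and $0\le Q_t-Q_{t-1}\le(1-\gamma)\gamma^{t-1}$. Hence $|\widetilde Q_t-Q_t|\le\max_{i\le t}|\widehat Q_i-Q_i|$. For $t'\ge t$, both $\widetilde Q_{t'}-\widetilde Q_t$ and $Q^*-Q_t$ lie in $[0,\gamma^t]$. Under Theorem 1 or 2, it follows that
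$$\mathbb E\|\widetilde Q_{t_n}-Q^*\|\to0\quad\text{for every }t_n\to\infty.$$
By inequality (9) below, the expected loss of the corresponding greedy policy also tends to zero.

## 4 Conclusion

FQI with fully greedy Extra-Trees is consistent without structural assumptions on rewards or dynamics, provided that the data are collected with randomized exploration and cover the states they lead to. Fully grown trees suffice for deterministic systems, and penalized pruning handles noise. The results give no rate of convergence. We have not analyzed hold-out tuning, exhaustive CART thresholds, or unclipped iterates along an arbitrary sequence $t_n\to\infty$.

## Supplementary Materials

### S.1 Auxiliary lemmas

We work in the setting of Theorem 3. The letter $C$ denotes constants depending only on $d$ and $H$. Put $\omega(v)=\sup\{\mu(E):\operatorname{vol}(E)\le v\}$, which tends to zero as $v\to0$.

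**Lemma 1 (Uniform deviations).** *For any cluster distribution, the following hold with probability tending to one, simultaneously for all $m$ and all tree functions $g$ with at most $m$ leaves.*

*(i) Both $|(\mathbb P_n-\mathbb P)g|$ and $|(\mathbb P_n-\mathbb P)(Y-g)^2|$ are at most $C_0(m/n)^{1/3}$.*

*(ii) If $g$ is $\{0,1\}$-valued and $\mathbb P_ng=0$, then a new cluster meets $\{g=1\}$ with probability at most $C(m/n)^{5/6}$.*

*Proof.* It suffices to treat trees with exactly $m\le n$ leaves. Put $u=(m/n)^{1/3}$ and round leaf values down to multiples of $u$. This changes each deviation in (i) by at most $4u$.

Fix $2n$ clusters. The allocation of their points to leaves is determined by the shape of the tree, its split coordinates and the number of points in each leaf. The number $\mathcal S$ of restrictions of rounded functions to these clusters therefore satisfies
$$\mathcal S\le(4d)^m\binom{2nH+m}{m}(2/u)^m\le(24edHu^{-4})^m.$$
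Thus $\log\mathcal S\le nu^2\{6+\log(dH)\}$, and also $\log\mathcal S\le Cnu^{5/2}$. The same bounds hold for $\{0,1\}$-valued trees.

Apply the Vapnik–Chervonenkis symmetrization bound $4\mathcal Se^{-nz^2/8}$ to cluster sums divided by $H$, with $z=(C_0-4)u$. Part (i) then fails with probability at most $8e^{-nu^2}$. The probability that some event in the class has empirical frequency zero and probability above $z$ is at most $2\mathcal S2^{-nz/2}$ (Blumer et al., 1989). With $z=Cu^{5/2}$, part (ii) fails with probability at most $2e^{-nu^{5/2}}$. Since $nu^2\ge nu^{5/2}\ge n^{1/6}$, summing over $m\le n$ finishes the proof. ∎

Until the proof of Theorem 3(iii), we do not stop at nodes with constant responses. This changes no fitted function and can only increase $|T_k|$.

For $N\le n$, let $S_N$ be the full tree truncated at the first nodes of volume at most $N/n$. These trees become coarser as $N$ increases. Write $o^*(1)$ for a quantity whose absolute value has an upper limit in $n$ that tends to zero as $N\to\infty$.

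**Lemma 2 (Size of the truncation).** *With $C_1=2^{d+3}$, we have $\mathbb E|S_N|\le C_1n/N$.*

*Proof.* Put $v=N/n$ and $\phi(z)=(z-v/4)_+$. A cut at position $u$ in a node of volume $z$ gives children of volumes at most $uz$ and $(1-u)z$. The function $\phi$ is nondecreasing and superadditive, so the sum of $\phi$ over current leaves never increases. If $z>v$ and all the $U_j$ lie in $[1/4,3/4]$, this sum falls by at least $v/4$. The latter event has conditional probability $2^{-d}$. The sum starts below one, so the expected number of internal nodes is at most $2^{d+2}/v$. ∎

The *mass* of a set of leaves of $S_N$ is the $\mu$-measure of the union of their boxes. Its *empirical mass* is the $\mathbb P_n$-measure of that union. A function that is constant on each box and on the complement of all boxes is a tree function with at most $(2d+1)|S_N|$ leaves. On the event of Lemma 1, the two masses of any set of leaves therefore differ by at most
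$$\Delta=C_0\{(2d+1)|S_N|/n\}^{1/3},\qquad\mathbb E\Delta\le CN^{-1/3}.\tag{5}$$

For a box $B$ with $\mu(B)>0$, a subscript $B$ denotes $\mathbb P$ conditioned on $X\in B$. Let $\bar X_j$ be coordinate $j$ rescaled from its side of $B$ to $[0,1]$, and let $F_j$ be its distribution function. Given $\beta>0$ and $L\ge1$, call $B$ *regular* if:

- (R1) $N/L\le n\mu(B)\le LN$;
- (R2) $\operatorname{Var}_B(Y)\ge\beta$;
- (R3) each interval $I_j=\{u:1/4\le F_j(u)\le3/4\}$ has length at least $1/L$.

Call coordinate $j$ *flat* in $B$ if
$$\delta_j(B):=\sup_{u\in[0,1]}\big\{|F_j(u)-u|+|\operatorname{Cov}_B(Y,\mathbf 1\{\bar X_j<u\})|\big\}\le1/N.$$
For a list of points in $B$, compute scores from the responses $Y$, with cuts placed relative to $B$. Given $\tau,c>0$, call the list *good* if
$$\operatorname{vol}\{u:\Gamma_j(u)\ge4\tau\}\ge c\ \text{ for all }j,\qquad\operatorname{vol}\{u:\Gamma_j(u)\le\tau\}\ge c\ \text{ for all flat }j.$$

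**Lemma 3 (Scores in a fixed box).** *Given $\beta,L,\delta>0$, there are $\tau,c\in(0,1)$ and $N_1$, depending only on these numbers and $d,H,c_0$, with the following property. Let $N\ge N_1$, let $B$ be regular, and let $n'\in[n/2,2n]$. Take the points in $B$ of a Poisson$(n')$ number of independent clusters, and make at most $N^{1/3}$ arbitrary insertions and deletions. The resulting list is good with probability at least $1-\delta$.*

*Proof.* All limits are taken along an arbitrary sequence of instances with $N\to\infty$. The resulting bounds are therefore uniform.

Put $s=n'H\mu(B)$, which is of order $N$. For $|Z|\le1$, let $\Sigma(Z)$ be the sum of $Z$ over the Poisson points in $B$. The compound Poisson moment formulas and (4) give $\mathbb E\Sigma(Z)=s\mathbb E_BZ$ and
$$c_0s\mathbb E_BZ^2\le\operatorname{Var}\Sigma(Z)\le Hs\mathbb E_BZ^2,\qquad|\operatorname{Cov}\{\Sigma(Z),\Sigma(Z')\}|\le Hs\mathbb E_B|Z'|.\tag{6}$$
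Joint cumulants of any fixed order are $O(s)$. Finitely many such sums, centered and divided by $\sqrt s$, are thus jointly asymptotically normal along any subsequence on which their covariances converge.

Fix $j$. Let $\theta=\mathbb E_BY$ and $Z_u=(Y-\theta)\{\mathbf 1(\bar X_j<u)-F_j(u)\}$. If the modified list has $s'$ points, of which a fraction $\widehat F$ lie to the left of $u$, then
$$\Gamma_j(u)=\frac{\big|\sum Z_u-\{\widehat F-F_j(u)\}\sum(Y-\theta)\big|}{\{s'\widehat F(1-\widehat F)\}^{1/2}}.$$
By (6) and $N^{1/3}=o(\sqrt s)$, we have $s'/s\to1$ and $\widehat F-F_j(u)\to0$ in probability. The numerator equals $|\Sigma(Z_u)|+o_p(\sqrt s)$.

*Large scores.* For $u\in I_j$, we have $\mathbb E_BZ_u^2\ge\beta/16$. The denominator is at most $\sqrt{s'}/2$. Whatever the mean of $\Sigma(Z_u)$, asymptotic normality gives
$$\limsup P\{\Gamma_j(u)<4\tau\}\le\limsup P\{|\Sigma(Z_u)|\le3\tau\sqrt s\}\le\frac{24\tau}{\sqrt{2\pi c_0\beta}}.$$
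Choose $\tau$ to make this at most $\delta/(8d)$. For large $N$, Markov's inequality shows that, with probability at least $1-\delta/(2d)$, half of $I_j$ has score at least $4\tau$. This set has measure at least $1/(2L)$.

*Small scores.* Suppose that $j$ is flat. Fix an integer $J$ and $b\in(0,1/2]$, to be chosen below. For $z\in[1/2,1]$ and $i\in[J]$, put $u_i=zb^i$ and $\zeta_i=\Sigma(Z_{u_i})/\sqrt{su_i}$. Flatness gives $\mathbb E\zeta_i\to0$. We also have $\mathbb E_BZ_u^2\le F_j(u)$ and $\mathbb E_B|Z_u|\le2F_j(u)$. By (6), every subsequential limit of $(\zeta_i)$ is a centered Gaussian vector with variances at most $H$ and off-diagonal covariances at most $2H\sqrt b$ in absolute value.

If these covariances were zero, the closed event $\{\min_i|\zeta_i|\ge\tau/2\}$ would have probability at most $P\{|\mathcal N(0,H)|\ge\tau/2\}^J$. Choose $J$ to make this less than $\delta/(8d)$. By compactness of the set of covariance matrices and the portmanteau theorem, the probability remains at most $\delta/(8d)$ for all the above Gaussian vectors once $b$ is small enough.

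Now $\Gamma_j(u_i)=|\zeta_i|/\sqrt{1-u_i}+o_p(1)$. For large $N$ and each $z$, some $i$ therefore has $\Gamma_j(zb^i)\le\tau$ with probability at least $1-\delta/(4d)$. By Markov's inequality, with probability at least $1-\delta/(2d)$ this holds for a set of $z$ of measure at least $1/4$. A single index $i$ then works for a set of measure at least $1/(4J)$. Hence $\operatorname{vol}\{u:\Gamma_j(u)\le\tau\}\ge b^J/(4J)$.

Take $c=\min\{1/(2L),b^J/(4J)\}$ and apply a union bound over coordinates. ∎

The next lemma transfers this property to the boxes selected by the tree. Its conditioning on boundary points uses the stability property familiar from sample compression (Bousquet et al., 2020). We also use Finner's (1992) inequality: if nonnegative functions $h_i$ depend on a finite family of independent random elements, and each element enters at most $H$ of the functions, then $\mathbb E\prod_ih_i\le\prod_i(\mathbb Eh_i^H)^{1/H}$.

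**Lemma 4 (Scores in selected boxes).** *Let $\delta<1/4$, and take $\tau,c$ from Lemma 3. The leaves of $S_N$ whose boxes are regular but whose points are not good have expected mass at most*
$$\frac{C_1HL\log(16d)}{\log\{1/(2\delta)\}}+o^*(1).$$

*Proof.* Condition on all the uniform variables attached to node addresses. A *plan* $\Pi$ is a finite binary tree with a coordinate at each internal node. There are at most $(4d)^m$ plans with $m$ leaves. Running a plan means making its prescribed cuts $(j,U_j)$. The run is *feasible* if each cut coordinate has positive width in its node. A run does not use the responses, and $S_N$ is the feasible run of some plan.

*Conditioning.* Fix a plan with $m$ leaves. When its run is feasible, let $D$ index the clusters that have a point on the boundary of a leaf box. Distinct clusters almost surely share no coordinate value, so $|D|\le2dm$. Let $G$ be the set of possible clusters all of whose points lie in the interiors of the leaf boxes.

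The box of any node is the smallest box containing the leaf boxes below it. By induction from the root, adding or removing clusters in $G$ changes no box and no cut. For an index set $D_0$, the event that the run is feasible with $D=D_0$ is therefore the intersection of two events:

- The run on $D_0$ alone is feasible, and each of these clusters has a boundary point in it.
- Every other cluster lies in the set $G$ computed from that run.

Consequently, given $D$ and its clusters, the other clusters are independent with the law of $\xi$ conditioned on $G$.

*A fixed plan.* For a new cluster $\xi$, put $q=P(\xi\notin G)$ and $q_B=P(\xi\notin G,\ \xi\text{ meets }B)$. Call a leaf with box $B$ *tame* if $|D|\le n/2$, $q\le1/2$, $nq_B\le N^{1/4}$, and the clusters in $D$ put at most $N^{1/4}$ points in $B$. Tameness and regularity are determined by the conditioning. Let $\Phi_\Pi$ count the tame regular leaves that are not good, with $\Phi_\Pi=0$ for an infeasible run.

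Suppose that a tame leaf exists, and put $n'=(n-|D|)/(1-q)\in[n/2,2n]$. Replace the clusters outside $D$ by a Poisson process whose intensity is $n'$ times the law of $\xi$ restricted to $G$. This process has exactly $n-|D|$ clusters with probability at least $1/(e\sqrt n)$. Any nonnegative expectation is thus at most $e\sqrt n$ times its Poisson counterpart.

An independent Poisson process on $G^c$, with the same factor $n'$, puts at most $2HN^{1/4}$ points in a tame box in expectation. For large $N$, with probability at least $1-\delta$, the list in that box therefore differs from an unrestricted Poisson list by at most $N^{1/3}$ points. By Lemma 3, a tame regular leaf fails to be good with probability at most $2\delta$.

Split the Poisson process according to the set of boxes that a cluster meets. The pieces are independent, and each affects at most $H$ leaves. With $\lambda=H^{-1}\log\{1/(2\delta)\}$, Finner's inequality yields
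$$\mathbb Ee^{\lambda\Phi_\Pi}\le e\sqrt n\,2^m.$$

*All plans.* Multiply this bound by $(16d)^{-m}$ and sum over plans. If $\Phi$ is the count for the plan that produces $S_N$, we obtain
$$\mathbb E\exp\{\lambda\Phi-|S_N|\log(16d)\}\le e\sqrt n.$$
Jensen's inequality and Lemma 2 give $\lambda\mathbb E\Phi\le C_1(n/N)\log(16d)+\log(e\sqrt n)$. Each regular leaf has mass at most $LN/n$, which gives the main term of the lemma.

It remains to bound the mass of regular leaves that are not tame. Box boundaries are $\mu$-null, so Lemma 1(ii) gives $q\le C(|S_N|/n)^{5/6}$ with probability tending to one. By Lemma 2, the first two requirements of tameness fail with probability $o^*(1)$. Since $\sum_Bq_B\le Hq$, at most $H(nq+|D|)N^{-1/4}$ leaves violate the last two. The regular ones among them have expected mass at most $CLN^{-1/12}+o(1)$. ∎

### S.2 Proofs of the theorems

**Proof of Theorem 3(i).** We first show that
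$$\mathbb E\{\operatorname{err}(S_N)-\sigma^2\}_+\to0\quad\text{for every fixed }N.\tag{7}$$
Suppose not. Then, for some $N_0$ and $\beta>0$, this expectation is at least $9\beta$ along a subsequence of $n$. Coarsening increases the error, so the same bound holds for every $N\ge N_0$. We restrict $n$ to this subsequence and $N$ to powers of two.

*Step 1: much of the mass has unexplained signal.* Let $g$ equal $\mathbb E_Bf$ on each leaf box of $S_N$ with positive mass, and zero elsewhere. On the event of Lemma 1, the complement of the boxes has $\mu$-measure at most $\Delta$. Hence
$$\operatorname{err}(S_N)\le\mathbb P_n(Y-g)^2+2\eta_n\le\sigma^2+\sum_B\mu(B)\operatorname{Var}_B(f)+2\Delta+2\eta_n.$$
The leaves with $\operatorname{Var}_B(f)\ge\beta$ therefore have expected mass at least $8\beta-o^*(1)$. They satisfy (R2). In Steps 2–4 we discard some of them.

*Step 2: irregular leaves and leaves that are not good.* By Lemma 2, the boxes with $n\mu(B)<N/L$ have expected mass at most $C_1/L$. The boxes with $n\mu(B)>LN$ satisfy $\mu(B)>L\operatorname{vol}(B)$. Their total volume is at most $1/L$, so their mass is at most $\omega(1/L)$.

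If (R3) fails in coordinate $j$, the part of $B$ with $\bar X_j\in I_j$ has half the mass of $B$ and at most a fraction $1/L$ of its volume. The boxes failing (R3) thus have mass at most $2d\,\omega(1/L)$.

Fix $L$ so that these three bounds sum to at most $\beta$. Then fix $\delta$ so that the main term in Lemma 4 is at most $\beta$. This determines $\tau$ and $c$, independently of $N$. Discard the leaves that are irregular or not good, at an expected cost of at most $2\beta+o^*(1)$.

*Step 3: intermediate widths.* Give each cluster $H$ slots, and choose one of the $nH$ slots uniformly. Let $w_N\in[0,1]^d$ be the widths of the leaf of $S_N$ containing the point in that slot, with $w_N=0$ for an empty slot. These vectors are nondecreasing in $N$. Along a further subsequence of $n$, the sequence $(w_N)_N$ converges in law to a nondecreasing sequence $(W_N)_N$. Let $W=\lim_NW_N$.

Fix $\kappa>0$ with $\sum_jP(0<W_j\le\kappa)\le\beta$. For any numbers $h_N\in(0,\kappa)$, the portmanteau theorem and the reverse Fatou lemma give
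$$\limsup_N\limsup_nP(h_N\le w_{N,j}\le\kappa)\le\limsup_NP(0<W_{N,j}\le\kappa)\le P(0<W_j\le\kappa).$$
By (5), discarding leaves with a width in $[h_N,\kappa]$ costs at most $\beta+o^*(1)$ in expected mass. Each remaining coordinate is either *short*, with width below $h_N$, or *long*, with width above $\kappa$.

*Step 4: short coordinates and perturbed responses.* For integrable $\varphi$, define
$$D_j(\varphi,B)=\sup_u\Big|\int_B\varphi(x)\{\mathbf 1(\bar x_j<u)-u\}\,dx\Big|.$$
For any continuous $\tilde\varphi$, the sum of $D_j(\varphi,B)$ over disjoint boxes of $j$th width below $h$ is at most $\|\varphi-\tilde\varphi\|_{L^1}$ plus the modulus of continuity of $\tilde\varphi$ at $h$. This sum thus tends to zero with $h$, uniformly over families of boxes. Moreover,
$$\mu(B)\delta_j(B)\le2D_j(p,B)+D_j(fp,B).$$
Similarly, continuous approximation of $f$ in $L^2(\mu)$ shows that $\sum_B\mu(B)\operatorname{Var}_B(f)$ tends to zero with $h$, uniformly over disjoint boxes all of whose widths are below $h$.

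By Markov's inequality, we can choose a deterministic $h_N$ so that the following leaves have total mass at most $\beta$: those with a short coordinate that is not flat, and those with only short coordinates and $\operatorname{Var}_B(f)\ge\beta$. Discard them.

Finally, discard the leaves with $\sum_{X_i\in B}(y_i-Y_i)^2>\tau^2$. There are at most $nH\eta_n/\tau^2$ of them. The regular ones have mass at most $LNH\eta_n/\tau^2$, whose expectation tends to zero for fixed $N$.

Call the surviving leaves *$N$-active*. Their expected mass is at least $4\beta-o^*(1)$. By (5), for each large $N$ their expected empirical mass is at least $3\beta$ for all large $n$ in the subsequence.

*Step 5: active nodes lose width.* An active node has a long coordinate, its short coordinates are flat, and its points are good. For each $j$ there is therefore a set $E_j\subset[c/4,1-c/4]$ of measure at least $c/2$ on which the score computed from $Y$ is at least $4\tau$ if $j$ is long, and at most $\tau$ if $j$ is short. By (1), replacing $Y$ with $y$ changes each score by at most $\tau$.

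Whether a given address is active depends only on the data, the responses and the draws at its strict ancestors. The node's own draws are independent of these. With conditional probability at least $d^{-1}(c/2)^d$, some long coordinate is a candidate and $U_j\in E_j$ for all $j$. A long coordinate then wins, and its width decreases by at least $\kappa c/4$ in both children.

For an internal node $v$ of the full tree, let $\operatorname{dec}(v)$ be its sum of widths minus the larger of the corresponding sums for its children. These numbers are nonnegative and add up to at most $d$ along any path. Hence
$$\sum_v\mathbb P_n(v)\operatorname{dec}(v)\le d.$$
For each large $N$, the $N$-active nodes contribute at least $3\beta d^{-1}(c/2)^d\kappa c/4$ to the expectation of this sum, for all large $n$. This constant does not depend on $N$. By (R1), no node is active for two values of $N$ whose ratio exceeds $L^2$. A sufficiently large finite set of such values now gives a contradiction. This proves (7).

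A leaf of $T_k$ either lies within a leaf of $S_N$ or is a strict ancestor of one. There are at most $|S_N|$ leaves of the second kind, and each has fewer than $k$ points. Therefore $\operatorname{err}(T_k)\le\operatorname{err}(S_N)+k|S_N|/n$. Apply (7) and Lemma 2, and let $N\to\infty$. ∎

**Proof of Theorem 3(ii).** Only leaves of $S_N$ with at least $k$ points can be split in $T_k$. There are at most $nH/k$ of them, so their total volume is at most $HN/k$. On the event of Lemma 1, they contain at most $nH\{\omega(HN/k)+\Delta\}$ points. Thus
$$\limsup_n\mathbb E|T_k|/n\le C_1/N+H\omega(HN/k)+CN^{-1/3}.$$
Let $k\to\infty$ and then $N\to\infty$. ∎

**Proof of Theorem 3(iii).** We restore the stopping rule for constant responses. By (i), there is a deterministic sequence $k_n\to\infty$ with $k_n\mathbb E\{\operatorname{err}(T_{k_n})-\sigma^2\}_+\to0$. By (ii) and monotonicity in $k$, we also have $\mathbb E|T_{k_n}|/n\to0$. On the event of Lemma 1, for all $k$,
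$$\mu(g_k-f)^2\le\operatorname{err}(T_k)-\sigma^2+C_0(|T_k|/n)^{1/3}+2\eta_n.\tag{8}$$
For the pruned tree, (2) and (8) give
$$\mu(g_{\hat k}-f)^2+C_0(|T_{\hat k}|/n)^{1/3}\le\operatorname{err}(T_{k_n})-\sigma^2+2C_0(|T_{k_n}|/n)^{1/3}+2\eta_n.$$
Both terms on the left thus tend to zero in probability. Take $\tilde g=g_{\hat k}$ and $r=0$.

Now let $\sigma=0$ and fix $k$. Take $\tilde g=g_{k_n}$, which converges to $f$ by (8). On each leaf of $T_{k_n}$, let $r$ equal the largest response minus the smallest. Once $k_n\ge k$, we have $|g_k-\tilde g|\le r$ everywhere. Points with identical inputs almost surely belong to one cluster. Hence, once $k_n>H$, every leaf with $r>0$ has fewer than $k_n$ points. A squared range is at most twice the residual sum of squares, so
$$\mathbb P_nr^2\le2k_n\operatorname{err}(T_{k_n})\to0$$
in probability. Lemma 1(i) then gives $\mu r\to0$ in probability. All these functions are bounded, so the expectations also converge. ∎

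**Proof of Theorems 1 and 2.** Let $\nu_n$ give mass $1/(nH)$ to each observed nonterminal next state. We show by induction on $t$ that
$$\mathbb E(\bar\mu+\nu_n)|\widehat Q_t(\cdot,a)-Q_t(\cdot,a)|\to0\quad\text{for all }a.$$
The claim is trivial for $t=0$. Assume it for $t-1$ and fix $a$. From each episode, form the cluster of pairs $(X,Y)$ with $A=a$ and $Y=R+\gamma V_{t-1}(X')$. By the Markov property, $f=Q_t(\cdot,a)$. Condition (a) gives $\varepsilon\bar\mu\le\mu\le\bar\mu$, so $\mu$ has a density and $\nu\ll\mu$. For a deterministic system, $\sigma=0$.

To verify (4), let $\Sigma_h$ be the sum of $Z$ over the cluster's points from the first $h$ steps. Given the history before action $h$, the probability that this step contributes no point is at least $\varepsilon$. Thus $\mathbb E\Sigma_h^2\ge\varepsilon\mathbb E\Sigma_{h-1}^2$, and so
$$\mathbb E(\Sigma_h-\Sigma_{h-1})^2\le4\varepsilon^{-H}\mathbb E\Sigma_H^2.$$
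Summing over $h$ proves (4) with $c_0=\varepsilon^H/(4H)$.

The induction hypothesis gives $\mathbb E\eta_n\le\mathbb E\nu_n|\widehat V_{t-1}-V_{t-1}|\to0$. Theorem 3(iii) therefore applies to each tree $g$ of iteration $t$, and $\mathbb E\bar\mu|g-f|\to0$. Absolute continuity and boundedness give $\mathbb E\nu(|\tilde g-f|+r)\to0$. Apply Lemma 1(i) to the clusters of pairs $(X',f(X'))$. Since $\tilde g$ and $r$ have $o_p(n)$ leaves,
$$\nu_n|g-f|\le\{\nu_n(\tilde g-f)^2\}^{1/2}+\nu_nr\to0$$
in probability, and hence in mean. The $M$ trees are identically distributed, so the triangle inequality completes the induction for any $M_n$.

For the policy, put $e=\max_a|\widehat Q_t(\cdot,a)-Q_t(\cdot,a)|$. Then $V^*(x)-Q^*(x,\widehat\pi_t(x))\le\gamma^t+2e(x)$. Let $\rho_j$ be the state distribution on $[0,1]^d$ after $j$ uniformly random actions. We have $\rho_0\ll\bar\mu$, and (a) and (c) give $\rho_j\ll\bar\mu$ by induction. Under any policy, the state distribution at step $j$ is at most $|\mathcal A|^j\rho_j$. The loss is the expected discounted sum of the gaps $V^*-Q^*$ along the policy's trajectory (Kakade and Langford, 2002). Hence
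$$\operatorname{Loss}(\widehat\pi_t)\le\frac{\gamma^t}{1-\gamma}+2\sum_{j\ge0}\gamma^j\min\{1,|\mathcal A|^j\rho_je\}.\tag{9}$$
This inequality holds for the greedy policy of any $[0,1]$-valued estimate of $Q_t$. Each $\mathbb E\rho_je$ tends to zero, and dominated convergence finishes the proof. ∎

**Proof of Theorem 4.** Put $z_j=2x_j-1$ and $\chi(x)=\operatorname{sign}\{z_2z_3(|z_2|-1/2)\}$. Action $0$ changes the sign of $z_2$, and action $1$ changes the sign of $z_3$. The reward is
$$R=\tfrac{1-\gamma}{3}\{1+x_1+(-1)^a\chi(x)\}.$$
Outside a null set, there are constants $b_t$ such that
$$Q_t(x,a)=b_t+\tfrac{1-\gamma^t}{3}x_1+\tfrac{1-\gamma}{3}(-1)^a\chi(x).$$
The sequence $0,1,0,1,1,0,1,0$ applies each action exactly once at each of the four reflections of the initial state. The claims about coverage follow. Every next state is a training input for both actions, and the trees interpolate. By induction, the responses at iteration $t$ are exactly the values of $Q_t$.

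Draw an independent uniform test point $x$. Order the episodes by their first coordinate, and call the two adjacent to $x_1$ its *neighbors*. With probability tending to one, both exist and their first coordinates are within $n^{-1/2}$ of $x_1$.

Compare one tree with the auxiliary tree that always makes the cut $(1,U_1)$, until a single episode remains. Each node on the auxiliary path of $x$ is a run of consecutive episodes containing a neighbor. The function $\chi$ is odd in $z_2$ and in $z_3$, so it sums to zero on both sides of every cut of such a node. Up to a common factor, the scores are those of the response $x_1$ rescaled to $[0,1]$. We use this normalization.

*Large nodes.* Let $\mathcal G$ be the event that, in every run of $s\ge s_0$ episodes containing a neighbor, the rescaled first coordinates have an empirical distribution function within $s^{-1/3}$ of the uniform one. The rank of $x_1$ among all $n+1$ first coordinates is independent of their order statistics. Given the endpoints of a run, the values between them are uniform order statistics, one of which may be $x_1$. There are at most $s+1$ relevant runs of size $s$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $P(\mathcal G)\to1$ as $s_0\to\infty$, uniformly in $n$.

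On $\mathcal G$, the empirical covariance between the response and the indicator of the right child of $(1,u)$ is $u(1-u)/2+O(s^{-1/3})$. For large $s_0$, it follows that $\Gamma_1(u)\ge s^{1/4}$ whenever $s^{-1/4}\le u\le1-s^{-1/4}$.

For $j=2,3$, sum the entries of the vector $\psi$ in (1) within episodes. Given all first coordinates and the auxiliary path, the resulting vector is exchangeable, has zero sum, and has squared norm at most $4$. Thus $\mathbb E\Gamma_j(U_j)^2\le4(s/4)/(s-1)\le2$. Coordinate $1$ therefore fails to win strictly with probability at most $6s^{-1/4}$.

On $\mathcal G$, each auxiliary cut reduces $s$ to at most $0.8s$ with conditional probability at least $1/2$. The expected sum of the failure probabilities over nodes with $s\ge s_0$ is thus $O(s_0^{-1/4})$. Fix $s_0$ so that, with probability at least $0.99$, coordinate $1$ wins strictly along the path until fewer than $s_0$ episodes remain.

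*Small nodes.* Fix $\epsilon_0>0$ so that, with probability at least $0.99$, the $s_0$ nearest episodes on each side of $x_1$ all have $|z_2|,|z_3|>\epsilon_0$. Consider also the event that $x$ has $|z_2|>1/2$, both neighbors have $|z_2|<1/2$, and $x$ has the largest $|z_3|$ of the three. Its probability tends to $1/24$. For large $n$, these two events and the event for large nodes hold together with probability at least $0.02$.

At each remaining node with at least two episodes, the thresholds for $z_2$ and $z_3$ both fall in $(-\epsilon_0,\epsilon_0)$ with conditional probability at least $\epsilon_0^2$. Both cuts then divide every episode evenly and have score zero, so coordinate $1$ wins strictly. All these events occur together with probability at least $p_0=0.02\,\epsilon_0^{2s_0}$.

In that case $x$ reaches a node consisting of one neighbor. It then follows the training point in its own $(z_2,z_3)$ quadrant, where $\chi$ has the opposite sign. The tree for action $a$ thus predicts $Q_t(x,1-a)+O(n^{-1/2})$.

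Given the data and $x$, this event has the same probability for all $2M$ trees of iteration $t$, and the trees are independent. By Jensen's inequality, it occurs for all of them with probability at least $p_0^{2M}$. The greedy action at $x$ is then wrong and loses at least $2(1-\gamma)/3$. None of these constants depends on $t$, so the theorem holds with $c(\gamma,M)=2(1-\gamma)p_0^{2M}/3$. ∎
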